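# A Short Proof of Weak Convergence for the Ball-Relaxed Gradient-Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a consistent split feasibility problem in real Hilbert spaces. Its two sets are level sets of lower semicontinuous strongly convex functions whose subdifferentials are bounded on bounded sets. Li, Liu, and Gao showed that the ball-relaxed gradient-projection algorithm converges weakly to a solution, both for stepsizes in a prescribed interval and for a self-adaptive rule. We give one short, self-contained proof of both results. It rests on a descent inequality and on Edelstein's asymptotic centre, and it uses no weak compactness, no weak lower semicontinuity, and no form of Opial's lemma. As an application, we recover their theorem on the split equality problem under the corresponding assumptions.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

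$$S=\{x\in C: Ax\in Q\}. \tag{1}$$

The best-known method for it is Byrne's $CQ$ algorithm [2], whose stepsize depends on $\|A\|$. López et al. [3] removed this dependence by a self-adaptive rule.

Projections onto $C$ and $Q$ may be expensive when

$$C=\{x: c(x)\le 0\},\qquad Q=\{y: q(y)\le 0\} \tag{2}$$

for convex functions $c$ and $q$. Yang [4] therefore projected onto half-spaces containing these sets, and Wang [5] combined such half-spaces with Polyak's gradient method. For $c$ and $q$ strongly convex with constants $\alpha$ and $\beta$, Yu, Zhan, and Wang [6] used instead the balls

$$C_n=\Big\{x: c(x_n)\le\langle \xi_n,x_n-x\rangle-\frac{\alpha}{2}\|x-x_n\|^2\Big\},\qquad \xi_n\in\partial c(x_n), \tag{3}$$

$$Q_n=\Big\{y: q(Ax_n)\le\langle \eta_n,Ax_n-y\rangle-\frac{\beta}{2}\|y-Ax_n\|^2\Big\},\qquad \eta_n\in\partial q(Ax_n). \tag{4}$$

Li, Liu, and Gao [7] built two gradient-projection algorithms on these balls. They proved that both converge weakly when $S\ne\emptyset$, $c$ and $q$ are lower semicontinuous, and $\partial c$ and $\partial q$ are bounded on bounded sets [7, Theorems 9 and 10].

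Their proof, like the general treatment of $CQ$-type methods by Cegielski, Reich, and Zalas [8], proceeds through weak cluster points. It calls on three theorems:

- bounded sequences have weakly convergent subsequences;
- lower semicontinuous convex functions are weakly lower semicontinuous;
- a Fejér-monotone sequence converges weakly if its weak cluster points lie in the target set, which is a form of Opial's lemma [9].

We replace all three by one elementary fact: the asymptotic centre of a bounded sequence lies in every closed convex set that contains a tail of the sequence. Applied to level sets, this fact shows that the centre solves the SFP. Applied to half-spaces, it gives weak convergence. We also handle the two stepsize rules together, so the adaptive rule needs no limit argument of its own.

The ingredients are known, and our contribution is the shorter route through them. The descent estimate is the calculation of [7]; see also [5]. The comparison of the two stepsize rules follows [8, (1.14)]. Asymptotic centres are due to Edelstein [10]. Proving convergence by showing that all subsequences share a centre is the idea behind Lim's $\Delta$-convergence [11]. This idea and the fact just stated are standard in Hadamard spaces [12, 13]. The coincidence of centres that we use is essentially Lemma 3.2 of Arakcheev and Bauschke [14], who then reach weak convergence through weak cluster points.

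Section 2 proves three short lemmas. Section 3 states the two algorithms and proves their convergence. Section 4 treats the split equality problem.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $P_Kx$ for the point nearest to $x$ in a nonempty closed convex set $K\subseteq H$. A proper function $f:H\to(-\infty,+\infty]$ is *strongly convex with constant* $\alpha>0$ if

$$f(x+t(y-x))\le(1-t)f(x)+tf(y)-\frac{\alpha}{2}t(1-t)\|y-x\|^2$$

for all $x,y\in H$ and $t\in(0,1)$. The relation $\xi\in\partial f(x)$ means that $f(y)\ge f(x)+\langle\xi,y-x\rangle$ for all $y$. In that case $f(x)$ is finite.

**Lemma 1.** *If $K\subseteq H$ is closed and convex, $x\in H$, and $z\in K$, then*

$$\langle x-P_Kx,\,x-z\rangle\ge\|x-P_Kx\|^2,\qquad \|P_Kx-z\|\le\|x-z\|.$$

*Proof.* Put $p=P_Kx$. On $[0,1]$, the function $t\mapsto\|x-p-t(z-p)\|^2$ is smallest at $0$, so $\langle x-p,p-z\rangle\ge0$. Both claims follow on writing $x-z=(x-p)+(p-z)$. □

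**Lemma 2.** *Let $c$ be strongly convex with constant $\alpha$, and let $C\neq\emptyset$ and $C_n$ be given by (2) and (3). Then $C_n$ is closed and convex, $C\subseteq C_n$, and*

$$c(x_n)\le\|\xi_n\|\,\|x_n-P_{C_n}x_n\|.$$

*The same holds with $q,\beta,Q,Q_n,Ax_n,\eta_n$ in place of $c,\alpha,C,C_n,x_n,\xi_n$.*

*Proof.* The set $C_n$ is a level set of a continuous convex quadratic. For $x\in C$ and $0<t<1$,

$$t\langle\xi_n,x-x_n\rangle\le c(x_n+t(x-x_n))-c(x_n)\le-t\,c(x_n)-\frac{\alpha}{2}t(1-t)\|x-x_n\|^2.$$

Dividing by $t$ and letting $t\to0$ gives $x\in C_n$. For the last claim, take $x=P_{C_n}x_n$ in (3). □

**Lemma 3** (asymptotic centre). *Let $\{x_n\}$ be bounded in $H$, and let $I\subseteq\mathbb N$ be infinite. The function*

$$\varphi_I(y)=\limsup_{n\in I,\ n\to\infty}\|x_n-y\|^2$$

*has exactly one minimizer $p_I$ in $H$. If a closed convex set $K$ contains $x_n$ for all large $n\in I$, then $p_I\in K$.*

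*Proof.* By the parallelogram law,

$$\inf\varphi_I\le\varphi_I\Big(\frac{y+y'}{2}\Big)\le\frac{\varphi_I(y)+\varphi_I(y')}{2}-\frac{\|y-y'\|^2}{4}.$$

Hence minimizing sequences are Cauchy, and there is at most one minimizer. Since $\sqrt{\varphi_I}$ is $1$-Lipschitz, the limit of a minimizing sequence is a minimizer. Finally, Lemma 1 gives $\varphi_I(P_Kp_I)\le\varphi_I(p_I)$, so $P_Kp_I=p_I$. □

## 3. The Algorithms and Their Proof

Our assumptions are those of [7]. The functions $c:H_1\to(-\infty,+\infty]$ and $q:H_2\to(-\infty,+\infty]$ are lower semicontinuous and strongly convex, with constants $\alpha$ and $\beta$. Their subdifferentials are bounded on bounded sets, and $S\ne\emptyset$.

Given $x_n$, choose any subgradients in (3) and (4), and put

$$v_n=x_n-P_{C_n}x_n,\qquad w_n=Ax_n-P_{Q_n}Ax_n,$$

$$u_n=v_n+A^*w_n,\qquad r_n=\|v_n\|^2+\|w_n\|^2.$$

Both algorithms start from an arbitrary $x_0\in H_1$ and iterate

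$$x_{n+1}=P_{C_n}(x_n-\alpha_nu_n). \tag{5}$$

Write $L=1+\|A\|^2$.

**Algorithm 1.** Use (5) with $0<a\le\alpha_n\le b<2/L$, where $a$ and $b$ are fixed.

This range contains that of [7], where $b<2/(2+\|A\|^2)$ is required.

**Algorithm 2.** Fix $a,\varepsilon>0$, take $\varepsilon\le\lambda_n\le 2a-\varepsilon$, and use (5) with

$$\alpha_n=\frac{\lambda_n}{a}\,\frac{r_n}{\|u_n\|^2}. \tag{6}$$

If $u_n=0$, the stepsize has no effect on (5), and we set $\alpha_n=1$.

**Theorem 4.** *Under the assumptions of this section, every sequence $\{x_n\}$ generated by Algorithm 1 or Algorithm 2 converges weakly to a solution of the SFP (1).*

*Proof.* We first derive the descent inequality. By the Cauchy–Schwarz inequality, $\|u_n\|^2\le(\|v_n\|+\|A\|\|w_n\|)^2\le Lr_n$. Both algorithms therefore satisfy

$$\alpha_n\ge\delta,\qquad \alpha_n\|u_n\|^2\le(2-\delta)r_n, \tag{7}$$

with $\delta=\min\{a,2-bL\}>0$ for the first and $\delta=\varepsilon/(aL)\in(0,1]$ for the second.

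Let $z\in S$. Since $z\in C_n$ and $Az\in Q_n$, Lemma 1 gives

$$\langle u_n,x_n-z\rangle=\langle v_n,x_n-z\rangle+\langle w_n,Ax_n-Az\rangle\ge r_n,$$

and then, by Lemma 1 and (7),

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_nr_n+\alpha_n^2\|u_n\|^2\le\|x_n-z\|^2-\delta^2r_n. \tag{8}$$

Thus $\|x_n-z\|$ converges for every $z\in S$, the sequence $\{x_n\}$ is bounded, and $r_n\to0$. The subgradients $\xi_n,\eta_n$ are then bounded in norm by some $M$, and Lemma 2 yields

$$\max\{c(x_n),q(Ax_n)\}\le M\sqrt{r_n}. \tag{9}$$

We now apply Lemma 3 twice. For each $t>0$, the closed convex set $\{x: c(x)\le t,\ q(Ax)\le t\}$ contains $x_n$ for all large $n$, by (9). Hence $p_I\in S$ for every infinite $I\subseteq\mathbb N$. On $S$, all the functions $\varphi_I$ agree, because $\|x_n-z\|$ converges for $z\in S$. So the points $p_I$ are each the unique minimizer of the same function on $S$, and they all equal one point $p\in S$.

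Let $h\in H_1$ and $t>0$. The closed half-space $\{x:\langle x-p,h\rangle\ge t\}$ does not contain $p$. By Lemma 3, the set of indices $n$ for which it contains $x_n$ must be finite. Applying this to $h$ and $-h$ gives $\langle x_n-p,h\rangle\to0$. Thus $x_n$ converges weakly to $p$. □

**Remark 5.** Strong convexity, the form of the balls, and the bound on the subdifferentials served only to show that $C_n\supseteq C$ and $Q_n\supseteq Q$ are closed and convex and that (9) holds. Theorem 4 therefore holds, with the same proof, for any lower semicontinuous convex $c,q$ with $S\neq\emptyset$ and any closed convex sets $C_n\supseteq C$ and $Q_n\supseteq Q$, provided that (9) holds for some $M$ whenever $\{x_n\}$ is bounded.

## 4. Application to the Split Equality Problem

Let $H_3$ be a third real Hilbert space, and now let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. With $C$ and $Q$ as in (2), the split equality problem (SEP) is to find

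$$(x,y)\in C\times Q\quad\text{such that}\quad Ax=By. \tag{10}$$

At an iterate $(x_n,y_n)$, define $C_n$ by (3), and define $Q_n$ by (4) with $y_n$ in place of $Ax_n$. Put

$$v_n=x_n-P_{C_n}x_n,\qquad w_n=y_n-P_{Q_n}y_n,\qquad e_n=Ax_n-By_n,$$

$$u_n=(v_n+A^*e_n,\ w_n-B^*e_n),\qquad r_n=\|v_n\|^2+\|w_n\|^2+\|e_n\|^2.$$

**Algorithm 3.** From an arbitrary $(x_0,y_0)$, iterate

$$x_{n+1}=P_{C_n}\big(x_n-\alpha_n(v_n+A^*e_n)\big),\qquad y_{n+1}=P_{Q_n}\big(y_n-\alpha_n(w_n-B^*e_n)\big),$$

with $\alpha_n$ chosen from these $u_n$ and $r_n$ as in Algorithm 2.

The following result is [7, Theorem 11].

**Theorem 6.** *Let $c$ and $q$ be lower semicontinuous and strongly convex, with subdifferentials bounded on bounded sets, and suppose that (10) has a solution. Then every sequence $\{(x_n,y_n)\}$ generated by Algorithm 3 converges weakly to a solution of (10).*

*Proof.* On the Hilbert space $H_1\times H_2$, define $\tilde A(x,y)=Ax-By$ and $\tilde c(x,y)=\max\{c(x),q(y)\}$. On $H_3$, define $\tilde q(e)=\|e\|$. Both functions are convex and lower semicontinuous, and (10) is the SFP for $\tilde A,\tilde c,\tilde q$.

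Since $\tilde A^*e=(A^*e,-B^*e)$, Algorithm 3 is Algorithm 2 for this SFP with the sets $C_n\times Q_n\supseteq C\times Q$ and $\{0\}$. By Lemma 2,

$$\max\{c(x_n),q(y_n),\|e_n\|\}\le\max\{1,\|\xi_n\|,\|\eta_n\|\}\sqrt{r_n}.$$

This gives (9) whenever the iterates are bounded, so Remark 5 applies. □
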